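\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Model Assumptions}
\newtheorem{example}[theo]{Example}
\newenvironment{proof}{\par\medskip\noindent\small{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\St{{\mathbb S}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cR{{\mathcal R}}
\def\cX{{\mathcal X}}
\def\tpi{\widetilde{\pi}}
\def\ii{{\mathrm i}}
\def\eps{\varepsilon}
\def\bell{\boldsymbol{\ell}}
\def\ba{\boldsymbol{a}}
\def\bw{\boldsymbol{w}}
\def\bff{\boldsymbol{f}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

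\title{Minimax Off-Policy Evaluation of Lifetime Insurance Pricing\\ via Complex Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A renewal price affects this year's profit and, through lapses, all later profits. We determine how accurately the discounted lifetime value of a pricing policy can be estimated from $n$ randomized customer histories, when the response to the price belongs to a given family and the dependence on customer features is unrestricted. For every non-degenerate family, the minimax error is $n^{-\theta^*/2+o(1)}$. Here $\theta^*$ is the largest $\theta\in[0,1]$ with $\gamma\Lambda(\theta)\le1$, where $\gamma$ is the discount factor and $\Lambda(\theta)$ is a complex interpolation norm that involves a single year only. The same function gives the exact exponential cost of a long finite horizon and the regret exponent of policy selection. An optimal estimator evaluates complex-valued policies by inverse propensity weighting and continues the result analytically to the policy of interest. Multiplying the kernels that are best for one year can be polynomially worse. In a five-price experiment with linear demand, it gives the error exponent $0.096$, whereas the optimal exponent lies between $0.296$ and $1/3$.
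\end{abstract}

\section{Introduction}

Most non-life insurance contracts are renewed year after year. A surcharge raises the margin on the current contract, but a policyholder who declines it takes all future margins along. The natural objective of renewal pricing is therefore the customer lifetime value, see, e.g., \cite{Kras}. An insurer would like to estimate this value for a new pricing policy from histories that were recorded under randomized prices.

For a single decision, \cite{GSW} propose a kernelized inverse propensity score (IPS) estimator. They assume that the expected reward is a linear combination of a few known functions of the price, with coefficients that depend on the features in an arbitrary way. Their kernel, which may have negative entries, gives unbiased estimates even at prices that were never tested, and they identify the kernel of smallest variance. The same regression structure is used by \cite{Demirer}. \cite{GSW} leave pricing over the customer lifecycle as a direction for future research. This raises the question of how much structure in the price is worth when decisions are repeated.

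The standard sequential estimator multiplies the importance weights of the individual years \citep{Precup,JiangLi}. Its variance grows exponentially in time, which is known as the curse of horizon. The curse can be avoided if ratios of state distributions are bounded and can be learned \citep{Liu,KU22}, but this is an assumption on the features. Without it, root-$n$ estimation is confined to policies close to the logging policy \citep{KU22}. \cite{HuWager} obtain slower polynomial minimax rates for partially observed processes in terms of overlap and mixing, and \cite{CD} show that the sample size needed for importance sampling is the exponential of a relative entropy. These results use no structure in the action. For continuous actions and deterministic policies, \cite{KU20} show that the rate of cumulative smoothing weights deteriorates with the horizon, and they remove this effect by means of state density ratios. For a single period, extrapolation rates governed by harmonic measure are derived in \cite{Extra}. To our knowledge, the optimal rate for a long sequence of structured decisions is unknown, even for linear demand.

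We determine the exponent of this rate for an arbitrary family of price responses. There are four contributions. First, we introduce analytic kernels. These are families of complex-valued importance weights, and they define a function $\Lambda$ on $[0,1]$ through a convex problem for a single year. The resulting estimator of the reward in year $t$ has error at most $n^{-\theta/2}M^t$ for any $M>\Lambda(\theta)$. Second, we show that no estimator has a better exponent. This gives our main result, Theorem~\ref{thm:main}: the minimax error for the lifetime value is
\[
n^{-\theta^*/2+o(1)}\,,\qquad \theta^*=\max\{\theta\in[0,1]:\gamma\Lambda(\theta)\le1\}\,.
\]
It also gives the exact exponent of the curse of horizon. Third, the exponent $\theta^*/2$ governs the regret of choosing among candidate policies. Finally, we work out the consequences for specific demand models. In the regression model, we characterize when the product of one-year kernels is optimal. For smooth and logistic demand, we show that the error exponent does not depend on the length of a fixed horizon and that the lifetime value is estimable at a polynomial rate, with no assumption on the features.

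Several ingredients have a history. The duality between linear estimators and two-point lower bounds is due to \cite{DL} and was developed further by \cite{PW}. Complex analysis was brought to bear on such problems in population recovery \citep{MS,PSW}, and Taylor expansions of the value around the logging policy appear in \cite{Tang} and \cite{Farias}. Hiding latent types behind uninformative features follows \cite{RR} and \cite{WAD}. We rely on the duality theorem of \cite{Calderon}. The new step is to show that complex interpolation reduces the multi-year minimax problem exactly to a one-year problem.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:product} treats products of kernels. Section~\ref{sec:analytic} constructs analytic kernels and proves their optimality. Policy selection is the subject of Section~\ref{sec:selection}, and Section~\ref{sec:application} contains the applications.

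\section{Problem formulation}\label{sec:model}

Let $\cA$ be a measurable space of admissible prices, let $\tpi$ be a known distribution on $\cA$ from which test prices are drawn, and let $\bar\cA\subseteq\cA$ be a finite set of prices available to the new policy. These prices need not lie in the support of $\tpi$.

A {\it response} is a finite tuple $g=(g_1,\ldots,g_J)$ of measurable functions $g_j:\cA\to[0,1]$ whose sum $g_\bullet=\sum_jg_j$ is at most one. A policyholder who is offered the price $a$ renews in mode $j$ with probability $g_j(a)$, and lapses with probability $1-g_\bullet(a)$. We call $g_\bullet$ the {\it retention curve}. If $J=1$, the price only affects the decision to stay. Several modes allow the price to influence the future in other ways, for instance through a change of deductible. On a finite price set, the mode may even record the price itself.

All prior knowledge is expressed by a family $\cG$ of responses. A {\it portfolio} consists of a finite feature space $\cX$, an initial distribution $\nu$, responses $g^x\in\cG$, transition laws $Q(\cdot\mid x,j)$ on $\cX$, and margins $m(x,a)\in[0,1]$. The first features are $X_1\sim\nu$. In year $t$, a policyholder with features $X_t$ is offered a price $A_t$ and reacts according to $g^{X_t}$. After a renewal in mode $j$, the next features are drawn from $Q(\cdot\mid X_t,j)$. A lapse is final. There is no restriction on $\nu$, on $Q$, on the map $x\mapsto g^x$, or on the size of $\cX$. Thus, the features may encode long customer histories.

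Let $C_t$ indicate that the first $t$ offers were accepted, and fix $\gamma\in(0,1)$. A policy $\pi:\cX\to\bar\cA$ has yearly values and lifetime value
\begin{equation}
V_t(\pi)=\E_\pi\big[C_t\,m(X_t,A_t)\big]\,,\qquad V(\pi)=\sum_{t\ge1}\gamma^t\,V_t(\pi)\,.
\end{equation}

The learning sample consists of $n$ independent histories $(X_{i,t},A_{i,t},C_{i,t})_{t\ge1}$, each observed until lapse. Every price is drawn from $\tpi$, independently of the past and of the current features. The insurer knows $\cG,\tpi,\cX,m$ and $\pi$. We study the minimax error
\begin{equation}
\cR_n=\sup_{\cX,m,\pi}\ \inf_{\widehat V}\ \sup_{\nu,(g^x),Q}\ \E\Big[\big(\widehat V-V(\pi)\big)^2\Big]^{1/2}\,,
\end{equation}
and we write $\cR_{n,t}$ for the same quantity with $V_t(\pi)$ in place of $V(\pi)$. The following non-degeneracy conditions are in force throughout.

\begin{ass}\label{ass}
(i) Some retention curve of $\cG$ is bounded below by a positive constant, $\tpi$-almost everywhere. (ii) There are $g^+,g^-\in\cG$ and $\bar a_0\in\bar\cA$ with $g^+_\bullet(\bar a_0)>g^-_\bullet(\bar a_0)$.
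\end{ass}

We do not assume that $\cG$ is convex or finite-dimensional. Below, $L^2$ denotes the complex space $L^2(\tpi)$, with norm $\|\cdot\|_{L^2}$.

\section{Estimation with product kernels}\label{sec:product}

Let $\cF$ be the complex linear span of all components of all responses in $\cG$. A price $\bar a$ enters the dynamics only through the functional $\delta_{\bar a}(\phi)=\phi(\bar a)$ on $\cF$. We therefore call any linear map $\ell:\cF\to\C$ a {\it generalized price}. A function $w\in L^2$ is a {\it kernel} for $\ell$ if $\ell(\phi)=\int w\phi\,d\tpi$ for all $\phi\in\cF$. We set
\begin{equation}\label{norms}
\|\ell\|_0=\sup_{g\in\cG}\sum_j|\ell(g_j)|\,,\qquad
\sigma(w)^2=\sup_{g\in\cG}\int|w|^2g_\bullet\,d\tpi\,,\qquad
\|\ell\|_1=\inf_w\sigma(w)\,.
\end{equation}
The infimum runs over the kernels for $\ell$, and it is infinite if there is none.

Fix a portfolio and a policy $\pi$. If each price $\bar a\in\bar\cA$ is replaced by a generalized price $\ell^{\bar a}$, the value of year $t$ becomes
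\begin{equation}\label{U}
U_t(\bell)=\sum_{x_1,j_1,\ldots,x_t,j_t}\nu(x_1)\,\prod_{u=1}^t\ell^{\pi(x_u)}\big(g^{x_u}_{j_u}\big)\,\prod_{u=1}^{t-1}Q(x_{u+1}\mid x_u,j_u)\;m(x_t,\pi(x_t))\,.
\end{equation}
For $\ell^{\bar a}=\delta_{\bar a}$, this equals $V_t(\pi)$. Given kernels $\bw=(w^{\bar a})_{\bar a\in\bar\cA}$, the {\it product kernel estimator} is
\begin{equation}\label{Uhat}
\widehat U_t(\bw)=\frac1n\sum_{i=1}^nC_{i,t}\;m\big(X_{i,t},\pi(X_{i,t})\big)\prod_{u=1}^tw^{\pi(X_{i,u})}(A_{i,u})\,,
\end{equation}
where terms with $C_{i,t}=0$ vanish.

\begin{proposition}\label{prop:product}
(a) If $\|\ell^{\bar a}\|_0\le M$ for all $\bar a$, then $|U_t(\bell)|\le M^t$.

(b) If each $w^{\bar a}$ is a kernel for $\ell^{\bar a}$ with $\sigma(w^{\bar a})\le M$, then $\widehat U_t(\bw)$ is unbiased for $U_t(\bell)$, and its variance is at most $M^{2t}/n$.
\end{proposition}

\begin{proof}
For (a), take absolute values in \eqref{U} and sum over $j_t,x_t,j_{t-1},\ldots$ in this order. Every year contributes a factor of at most $M$. For (b), write the expectation of one summand of \eqref{Uhat} as a sum over features and modes. Integrating out $A_u$ gives the factor $\int w^{\pi(x_u)}g^{x_u}_{j_u}d\tpi$, which yields \eqref{U}. For the second absolute moment, the factor is $\int|w^{\pi(x_u)}|^2g^{x_u}_{j_u}d\tpi$, and its sum over $j_u$ is at most $M^2$.
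\end{proof}

Hence there are two obvious ways to treat year $t$. We can ignore it, or we can multiply unbiased kernels. The errors are governed by
\begin{equation}\label{ends}
\Lambda(0)=\max_{\bar a\in\bar\cA}\|\delta_{\bar a}\|_0\in(0,1]\qquad\text{and}\qquad\Lambda(1)=\max_{\bar a\in\bar\cA}\|\delta_{\bar a}\|_1\,,
\end{equation}
respectively. The next section interpolates between these two choices.

\section{Analytic kernels}\label{sec:analytic}

\subsection{Kernel construction}

Let $\St=\{z\in\C:0\le\Re z\le1\}$ and $\theta\in(0,1)$. We embed the price $\bar a$ at the point $\theta$ of a holomorphic family of generalized prices. On the left edge of $\St$, we only ask for values that are not too large. On the right edge, we ask for values that can be estimated.

An {\it analytic kernel} for $\bar a$ at $\theta$ with bound $M$ consists of generalized prices $(\ell_z)_{z\in\St}$ and a measurable function $(s,a)\mapsto w_s(a)$ on $\R\times\cA$ such that
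\begin{enumerate}
\item[(i)] for every $\phi\in\cF$, the map $z\mapsto\ell_z(\phi)$ is bounded and continuous on $\St$ and holomorphic in the interior, and $\ell_\theta=\delta_{\bar a}$,
\item[(ii)] $\|\ell_{\ii s}\|_0\le M$ for almost all $s\in\R$,
\item[(iii)] $w_s$ is a kernel for $\ell_{1+\ii s}$ with $\sigma(w_s)\le M$, for almost all $s\in\R$.
\end{enumerate}
For each $\bar a$, these constraints are convex. We define
\begin{equation}\label{Lambda}
\Lambda(\theta)=\inf\big\{M:\text{every $\bar a\in\bar\cA$ has an analytic kernel at $\theta$ with bound $M$}\big\}\,,
\end{equation}
with $\inf\emptyset=\infty$. This is the complex interpolation norm of $\delta_{\bar a}$ between $\|\cdot\|_0$ and $\|\cdot\|_1$, maximized over $\bar a$. It does not involve $n$, $\gamma$ or the horizon. If (ii) and (iii) hold with different bounds $M_0$ and $M_1$, multiplication by $(M_0/M_1)^{z-\theta}$ gives the common bound
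\begin{equation}\label{geomean}
M=M_0^{1-\theta}M_1^\theta\,.
\end{equation}

The Poisson kernels of the two edges of $\St$, seen from $\theta$, are
\[
\omega_0(s)=\frac{\sin\pi\theta}{2(\cosh\pi s-\cos\pi\theta)}\,,\qquad\omega_1(s)=\frac{\sin\pi\theta}{2(\cosh\pi s+\cos\pi\theta)}\,,
\]
where $\pi$ is the circle constant. Their integrals are $1-\theta$ and $\theta$. Given analytic kernels for all $\bar a\in\bar\cA$, we define the {\it analytic IPS estimator}
\begin{equation}\label{AIPS}
\widehat V_t(\pi)=\Re\int_\R n^{(1-\theta+\ii s)/2}\;\widehat U_t(\bw_s)\,\omega_1(s)\,ds\,.
\end{equation}
It is a weighted average over the observed renewals, and each weight is a one-dimensional integral. No model is fitted to the features.

\subsection{Statistical properties}

\begin{proposition}[Error bound]\label{prop:upper}
If the analytic kernels have bound $M$, the root mean square error of \eqref{AIPS} is at most $n^{-\theta/2}M^t$. Moreover,
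\[
\cR_{n,t}\le n^{-\theta/2}\Lambda(\theta)^t\qquad\text{for all }n,t\ge1\text{ and }\theta\in[0,1]\,.
\]
\end{proposition}

\begin{proof}
The function $F(z)=n^{(z-\theta)/2}U_t(\bell_z)$ is bounded and continuous on $\St$ and holomorphic in the interior. Therefore
\[
V_t(\pi)=F(\theta)=\int F(\ii s)\,\omega_0(s)\,ds+\int F(1+\ii s)\,\omega_1(s)\,ds\,.
\]
By Proposition~\ref{prop:product}(a), the first integral has modulus at most $(1-\theta)n^{-\theta/2}M^t$. By part (b) and Minkowski's inequality, the integral in \eqref{AIPS} estimates the second one with root mean square error at most $\theta\,n^{(1-\theta)/2}M^t/\sqrt n$. The two bounds add up to $n^{-\theta/2}M^t$, and taking real parts does not increase the error. The cases $\theta=0$ and $\theta=1$ follow directly from Proposition~\ref{prop:product}.
\end{proof}

To show that this bound is sharp, we describe how two portfolios can differ. An {\it atom} is a function $\sum_jc_jg_j$ with $g\in\cG$ and complex coefficients $|c_j|\le1$. Let $\cB_t$ be the set of countable convex combinations of products $\phi_1(a_1)\cdots\phi_t(a_t)$ of atoms. Let $\cC_t$ be the set of countable convex combinations of such products of retention curves. For $\mu\in L^2(\tpi^{\otimes t})$, put
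\begin{equation}
N(\mu)^2=\inf_{b\in\cC_t}\int\frac{|\mu|^2}{b}\,d\tpi^{\otimes t}\,,\qquad\text{with }0/0=0\,.
\end{equation}
We record three properties.
\begin{enumerate}
\item[(N1)] $N$ is a norm, because $|\mu|^2/b$ is jointly convex in $(\mu,b)$. It is equivalent to the $L^2$-norm by Model Assumptions~\ref{ass}(i), and $N(\mu\otimes\mu')\le N(\mu)N(\mu')$.
\item[(N2)] If $\mu\in\cB_t$, replacing all coefficients $c_j$ by one gives $b'\in\cC_t$ with $|\mu|\le b'\le1$. Hence $N(\mu)\le1$.
\item[(N3)] For $t=1$, the dual norm of $N$ under the pairing $\int w\phi\,d\tpi$ is $\sigma$. This follows from the Cauchy--Schwarz inequality, in which equality holds for $\phi=\overline w\,b$.
\end{enumerate}

A {\it perturbation} of length $t$, size $v>0$ and visibility $\eps\in(0,1]$ is a function $\mu\in\cB_t$ together with a price path $\bar\ba\in\bar\cA^t$ such that
\[
|\mu(\bar\ba)|\ge v\qquad\text{and}\qquad N(\mu)\le\eps\,.
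\]
Perturbations can be concatenated by taking tensor products. Lengths then add, while sizes and visibilities multiply. We call $(g^+_\bullet,\bar a_0)$, with visibility one, the {\it trivial perturbation}.

\begin{proposition}[Two portfolios]\label{prop:two}
There is $c>0$, depending only on $\gamma$ and $g^\pm$, such that for every perturbation and every $n$,
\[
\min\big\{\cR_{n,t+1},\ \gamma^{-t}\cR_n\big\}\ \ge\ c\,v\,\min\Big\{1,\frac1{\eps\sqrt n}\Big\}\,.
\]
\end{proposition}

\begin{proof}
After multiplying $\mu$ by a constant of modulus one, we may assume $\mu(\bar\ba)\ge v$. Choose $b\in\cC_t$ with $\int|\mu|^2/b\,d\tpi^{\otimes t}\le2\eps^2$, and set $\tau=\min\{1,1/(4\eps\sqrt n)\}$.

{\it Step 1: Construction.} We define two portfolios $P_+$ and $P_-$ with $m\equiv1$. With probability $1/2$, a new policyholder draws one of the products of atoms that make up $\mu$, according to the convex weights. In year $u\le t$, she uses the response of the $u$-th atom, whose coefficients we denote by $c_{u,j}$. If she renews $t$ times, in modes $j_1,\ldots,j_t$, she receives a random sign $S\in\{-1,1\}$. Under $P_\pm$, its mean is $\pm\tau\Re\prod_uc_{u,j_u}$. With the remaining probability $1/2$, she draws one of the products that make up $b$, uses the corresponding responses, and receives a fair sign after $t$ renewals. From year $t+1$ on, her features equal $S$, and her response is $g^+$ or $g^-$ according to $S$. The policy $\pi$ charges the prices $\bar\ba$ in the first $t$ years and $\bar a_0$ thereafter.

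Given prices $\ba\in\cA^t$, the probability under $P_\pm$ of $t$ renewals followed by the sign $s$ is
\begin{equation}\label{density}
\tfrac14\big(b(\ba)+b'(\ba)\pm s\,\tau\Re\mu(\ba)\big)\ \ge\ \tfrac14\,b(\ba)\,,
\end{equation}
with $b'$ as in (N2). The probabilities of earlier lapses are the same in both portfolios.

{\it Step 2: Reduced data.} Suppose that only the prices and renewals of the first $t$ years and the sign are recorded. By \eqref{density}, the $\chi^2$-divergence between the two laws of one record is at most $2\tau^2\int|\mu|^2/b\,d\tpi^{\otimes t}\le1/(4n)$. The relative entropy for $n$ records is therefore at most $1/4$. By Pinsker's inequality, their total variation distance is below $0.36$. On the other hand, \eqref{density} gives $\E_\pi[C_tS]=\pm\tau\mu(\bar\ba)/2$.

We now cut the two countable mixtures to finitely many terms and renormalize. This changes all probabilities by an arbitrarily small amount. We may thus assume that the mixtures are finite, that the total variation distance is at most $0.4$, and that
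\begin{equation}\label{beta}
\E_\pi[C_tS]=\pm\beta\quad\text{under }P_\pm\,,\qquad\text{with }\beta\ge\tau v/4\,.
\end{equation}

{\it Step 3: Uninformative features.} In year $u\le t$, the latent state consists of the drawn product and the earlier modes. It ranges over a finite set ${\mathcal Y}_u$. Fix a large integer $K$, and let the features in year $u$ be $(u,y)$, with a label $y\in\{1,\ldots,K|{\mathcal Y}_u|\}$. Take a $K$-to-one map $\psi_u$ from the labels onto ${\mathcal Y}_u$. A policyholder who enters a latent state receives a uniform label from its preimage. For every choice of the maps $\psi_u$, this defines two portfolios in the sense of Section~\ref{sec:model}. The objects $\cX,m,\pi$ and the values do not depend on that choice.

Choose the maps independently and uniformly at random. Condition on all latent histories and prices. With probability at least $1-tn^2/K$, no two policyholders share a label in the same year. On this event, by symmetry, the labels of each year form a uniform sample without replacement, independently over the years. Up to an error $tn^2/K$ in total variation, the full sample is thus generated from the reduced data by a randomization that is the same for $P_+$ and $P_-$. For large $K$, the two averaged laws of the full sample are at distance at most $1/2$.

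{\it Step 4: Conclusion.} Write $p_\pm=g^\pm_\bullet(\bar a_0)$. The values $V_1,\ldots,V_t$ agree in the two portfolios. By \eqref{beta}, the values $V_{t+k}$ differ by $\beta(p_+^k-p_-^k)>0$. So $V_{t+1}$ differs by $\beta(p_+-p_-)$, and $V$ differs by at least $\gamma^{t+1}\beta(p_+-p_-)$. Under one of the two averaged laws, any estimator errs by at least half of this difference with probability at least $1/4$. The same then holds for some fixed choice of the maps, which proves the claim.
\end{proof}

The next result is the central step. It says that if no good analytic kernel exists for one year, then some perturbation over many years is large but hard to see.

We need two facts about complex interpolation. For a compatible pair of complex Banach spaces $(E_0,E_1)$, the norm of $\phi$ in $[E_0,E_1]_\theta$ is the infimum of $\max_{j=0,1}\sup_s\|f(j+\ii s)\|_{E_j}$. It is taken over all bounded continuous $f:\St\to E_0+E_1$ that are holomorphic in the interior and satisfy $f(\theta)=\phi$, and for which $s\mapsto f(j+\ii s)$ is continuous into $E_j$ and vanishes at infinity.
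\begin{enumerate}
\item[(I1)] The space $E_0\cap E_1$ is dense in $[E_0,E_1]_\theta$. If it is dense in $E_0$ and in $E_1$, and one of these spaces is reflexive, then $[E_0,E_1]_\theta^*=[E_0^*,E_1^*]_\theta$ with equal norms. See \cite{Calderon} and \citet[Theorem~4.2.2, Corollary~4.5.2]{BL}.
\item[(I2)] For $\phi\in E_0\cap E_1$, the infimum is unchanged if $f$ is restricted to finite sums of functions $e^{\alpha z^2+\lambda z}\phi'$ with $\alpha>0$, $\lambda\in\R$ and $\phi'\in E_0\cap E_1$. See \citet[Lemma~2.5]{Stafney}.
\end{enumerate}

\begin{proposition}[Duality]\label{prop:dual}
For every $\theta\in[0,1]$,
\begin{equation}\label{duality}
\log\Lambda(\theta)=\sup\ \frac{\log v-\theta\log\eps}{t}\,,
\end{equation}
where the supremum runs over all perturbations. In particular, $\log\Lambda$ is convex, non-decreasing and lower semicontinuous on $[0,1]$.
\end{proposition}

\begin{proof}
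Given a perturbation, combine Propositions~\ref{prop:upper} and~\ref{prop:two} with $n=\lceil\eps^{-2}\rceil$. This gives $cv/\sqrt2\le\eps^\theta\Lambda(\theta)^{t+1}$. Apply this to the $k$-fold concatenation, take $k$-th roots and let $k\to\infty$. We obtain $v\le\eps^\theta\Lambda(\theta)^t$, which is one inequality in \eqref{duality}.

For the converse, let $0<M<M'<\Lambda(\theta)$, and fix a price $\bar a$ that attains the maximum in the definition of $\Lambda(\theta)$. We construct a perturbation with $v\ge M^t\eps^\theta$. For $\theta=0$, take a retention curve with $g_\bullet(\bar a)\ge M$. Now let $\theta>0$. If some $\phi\in\cB_1$ vanishes $\tpi$-almost everywhere but not at $\bar a$, it is a perturbation of arbitrarily small visibility, and we are done. Assume from now on that there is no such $\phi$.

{\it Step 1: Two Banach spaces.} The image of $\cB_1$ in $L^2$ is bounded, absolutely convex and closed under countable convex combinations. Its linear span $E_0$ is therefore a Banach space under the gauge of this set. By the assumption just made, $\delta_{\bar a}$ is a well-defined functional on $E_0$, of norm at most one. Let $E_1$ be the closure of $E_0$ in $L^2$, with norm $N$. By (N1) and (N2), the space $E_1$ is reflexive, and $E_0\subseteq E_1$ is a dense inclusion of norm at most one.

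An element of $E_0^*$ restricts to a generalized price $\ell$, and $\|\ell\|_0$ is at most its norm in $E_0^*$. By (N3) and the Hahn--Banach theorem, $E_1^*$ is the quotient of $(L^2,\sigma)$ by the annihilator of $E_1$. This settles the case $\theta=1$. Indeed, $\|\delta_{\bar a}\|_1>M$ then implies $|\phi(\bar a)|>MN(\phi)$ for some $\phi\in\cB_1$. Let $0<\theta<1$ from now on.

{\it Step 2: A holomorphic family of responses.} Suppose that $|\phi(\bar a)|\le M'\|\phi\|_{[E_0,E_1]_\theta}$ for all $\phi\in E_0$. By (I1), the norm of $\delta_{\bar a}$ in $[E_0^*,E_1^*]_\theta$ is then at most $M'$. Choose $M''\in(M',\Lambda(\theta))$. We obtain a holomorphic family $\ell_z$ with $\ell_\theta=\delta_{\bar a}$ and boundary norms below $M''$. The representative of $\ell_{1+\ii s}$ of smallest $L^2$-norm depends continuously on $s$. Adding a piecewise constant element of the annihilator gives kernels $w_s$ with $\sigma(w_s)\le M''$, and these have a jointly measurable version. This is an analytic kernel for $\bar a$ with bound $M''$, contradicting the choice of $\bar a$.

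Hence some $\phi\in E_0$ has interpolation norm below one and $|\phi(\bar a)|>M'$. By (I2), there is an entire function $f$ with
\begin{equation}\label{dualfamily}
\sup_s\|f(\ii s)\|_{E_0}<1\,,\qquad\sup_sN\big(f(1+\ii s)\big)<1\,,\qquad|f(\theta)(\bar a)|>M'\,.
\end{equation}
It takes values in a finite-dimensional subspace of $E_0$ and has Gaussian decay in every vertical strip.

{\it Step 3: Periodization.} As in \cite{Cwikel}, replace $f$ by $\sum_{k\in\mathbb Z}f(z+\ii kP)$. For large $P$, the inequalities \eqref{dualfamily} persist. The new function is entire with period $\ii P$, so it is a holomorphic function of $\xi=\rho^z\in\C\setminus\{0\}$, where $\rho=e^{2\pi/P}>1$. Truncating its Laurent series gives $\Phi(\xi)=\sum_{|k|\le d}\phi_k\xi^k$, with $\phi_k\in E_0$, such that
\[
\|\Phi(\xi)\|_{E_0}<1\ \text{ for }|\xi|=1\,,\qquad N(\Phi(\xi))<1\ \text{ for }|\xi|=\rho\,,\qquad|\Phi(\rho^\theta)(\bar a)|>M'\,.
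\]

{\it Step 4: Tensor powers.} Expand $\Phi(\xi)^{\otimes t}=\sum_{|k|\le dt}\mu_k\xi^k$, and let $L=2dt+1$. Averaging over the $L$-th roots of unity $\eta$ gives
\[
\mu_k=\frac1L\sum_\eta\eta^{-k}\,\Phi(\eta)^{\otimes t}=\frac{\rho^{-k}}L\sum_\eta\eta^{-k}\,\Phi(\rho\eta)^{\otimes t}\,.
\]
These identities hold $\tpi^{\otimes t}$-almost everywhere and at $\bar\ba=(\bar a,\ldots,\bar a)$, whichever representatives in the span of $\cB_1$ are used. By the first identity, we may take $\mu_k\in\cB_t$. By the second identity, (N1) and (N2), we have $N(\mu_k)\le\eps_k=\min\{1,\rho^{-k}\}$. Finally,
\[
\sum_{|k|\le dt}\rho^{k\theta}|\mu_k(\bar\ba)|\ \ge\ |\Phi(\rho^\theta)(\bar a)|^t\ >\ (M')^t\,.
\]
So $|\mu_k(\bar\ba)|\ge(M')^t\eps_k^\theta/L$ for some $k$. For large $t$, this is at least $M^t\eps_k^\theta$, because $L$ grows only linearly.
\end{proof}

\subsection{Minimax rates}

Since $\gamma\Lambda(0)<1$ and $\Lambda$ is lower semicontinuous, we can define
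\begin{equation}
\theta^*=\max\big\{\theta\in[0,1]:\gamma\Lambda(\theta)\le1\big\}\,.
\end{equation}
By the convexity of $\log\Lambda$, we have $\gamma\Lambda(\theta)<1$ for all $\theta<\theta^*$.

\begin{theo}[Lifetime value]\label{thm:main}
Under Model Assumptions~\ref{ass}, the following holds for all $n\ge1$.
\begin{enumerate}
\item[(a)] If $\gamma\Lambda(\theta)<1$, then $\cR_n\le n^{-\theta/2}/(1-\gamma\Lambda(\theta))$. Moreover, $\cR_n\le C_\gamma\,n^{-\theta^*/2}\log(en)$, where $C_\gamma$ depends only on $\gamma$.
\item[(b)] If $\theta^*<\theta\le1$ or $\theta=1$, then $\cR_n\ge c_\theta\,n^{-\theta/2}$, where $c_\theta>0$ does not depend on $n$.
\end{enumerate}
Consequently,
\[
\lim_{n\to\infty}\frac{\log\cR_n}{\log n}=-\frac{\theta^*}2\,.
\]
\end{theo}

\begin{proof}
Estimating each year separately and using Proposition~\ref{prop:upper}, we get
\[
\cR_n\le\sum_{t\ge1}\gamma^t\,\cR_{n,t}\le\sum_{t\ge1}\min\big\{\gamma^t,\ n^{-\theta/2}(\gamma\Lambda(\theta))^t\big\}\,.
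\]
This gives the first bound in (a). For the second, take $\theta=\theta^*$ and split the sum at $t=\lceil\log n/\log(1/\gamma)\rceil$.

For $\theta=1$, part (b) follows from Proposition~\ref{prop:two} applied to the trivial perturbation. If $\theta>\theta^*$, then $\gamma\Lambda(\theta)>1$, and Proposition~\ref{prop:dual} gives a perturbation with $\gamma^tv\ge\eps^\theta$. As $v\le1$, we have $\eps<1$. Let $k\ge1$ be the smallest integer with $\eps^k\le n^{-1/2}$. Proposition~\ref{prop:two}, applied to the $k$-fold concatenation, yields
\[
\cR_n\ge c\,(\gamma^tv)^k\ge c\,\eps^{k\theta}\ge c\,\eps^\theta\,n^{-\theta/2}\,.
\]
\end{proof}

In particular, product kernels attain the root-$n$ rate if $\gamma\Lambda(1)<1$, and every estimator is polynomially slower if $\gamma\Lambda(1)>1$. The function $\Lambda$ also describes the curse of horizon without discounting.

\begin{theo}[Long horizons]\label{thm:horizon}
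For $\kappa>0$ and $n_t=\lceil e^{\kappa t}\rceil$,
\[
\lim_{t\to\infty}\frac1t\log\cR_{n_t,t}=\min_{0\le\theta\le1}\Big\{\log\Lambda(\theta)-\frac{\kappa\theta}2\Big\}\,.
\]
\end{theo}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Let ${\mathcal P}$ be the set of pairs $(p,q)=(t^{-1}\log v,\,t^{-1}\log\eps)$ arising from perturbations. By concatenation, ${\mathcal P}$ is closed under rational convex combinations, so its closure is convex. By \eqref{duality} and the minimax theorem of \cite{Sion}, the right-hand side equals
\[
\min_{0\le\theta\le1}\ \sup_{(p,q)\in{\mathcal P}}\big\{p-\theta(q+\kappa/2)\big\}=\sup_{(p,q)\in{\mathcal P}}\big\{p-\max\{0,\,q+\kappa/2\}\big\}\,.
\]
Take a perturbation of length $t_0$ with pair $(p,q)$. Repeat it $\lfloor(t-1)/t_0\rfloor$ times, and fill up to length $t-1$ with fewer than $t_0$ trivial perturbations. Proposition~\ref{prop:two} gives $\liminf_tt^{-1}\log\cR_{n_t,t}\ge p-\max\{0,q+\kappa/2\}$.
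\end{proof}

Thus, the data improve exponentially on the prior bound $V_t\le\Lambda(0)^t$ if and only if $\kappa$ exceeds
\begin{equation}\label{kappa}
\kappa^*=2\,(\log\Lambda)'(0+)\,.
\end{equation}

\section{Selection of the best policy}\label{sec:selection}

Suppose that the insurer uses the learning sample to choose a policy $\widehat\pi$ from a finite class $\Pi$ with $|\Pi|\ge2$. The regret is $\max_{\pi\in\Pi}V(\pi)-\E[V(\widehat\pi)]$. Ranking policies could be easier than evaluating them. In the worst case it is not, provided that the price sensitivity is unknown.

\begin{cor}\label{cor:selection}
(a) If $\gamma\Lambda(\theta)<1$, some selection rule has regret at most $C\big(\log(n|\Pi|)/n\big)^{\theta/2}$ in every portfolio, where $C$ depends only on $\gamma$ and $\Lambda(\theta)$.

(b) Assume that $\Delta=g^+_\bullet(\bar a)g^-_\bullet(\bar a')-g^-_\bullet(\bar a)g^+_\bullet(\bar a')\ne0$ for some $g^\pm\in\cG$ and $\bar a,\bar a'\in\bar\cA$. Let $\theta^*<\theta\le1$ or $\theta=1$. Then there is $c>0$ such that, for every $n$, there are $\cX$, $m$ and two policies for which every selection rule has regret at least $c\,n^{-\theta/2}$ in some portfolio.
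\end{cor}

\begin{proof}
(a) Let $k=\lceil8\log(n|\Pi|)\rceil$. The claim is trivial if $k>n$. Otherwise, split the sample into $k$ groups of size $\lfloor n/k\rfloor$, and estimate each value by the median of the $k$ group estimates from Theorem~\ref{thm:main}(a). By the inequalities of Chebyshev and Hoeffding, all medians are within $C'(k/n)^{\theta/2}$ of the truth, except with probability $|\Pi|e^{-k/8}\le1/n$. Choose the policy with the largest median.

(b) Use the portfolios from the proof of Proposition~\ref{prop:two}, but move all remaining policyholders to one further absorbing state after year $t+1$. Let $\pi$ and $\pi'$ follow the price path of the perturbation for $t$ years and then charge $\bar a$ and $\bar a'$, respectively. Set all margins to zero except in year $t+1$. In that year, let the margin be $(g^+_\bullet+g^-_\bullet)(\bar a')/2$ at the price $\bar a$ and $(g^+_\bullet+g^-_\bullet)(\bar a)/2$ at the price $\bar a'$. Given the sign $S$, the expected rewards of the two prices differ by $S\Delta/2$. By \eqref{beta}, $V(\pi)-V(\pi')=\pm\gamma^{t+1}\beta\Delta/2$ under $P_\pm$. Under one of the two averaged laws, the worse policy is chosen with probability at least $1/4$. Now choose the perturbation as in the proof of Theorem~\ref{thm:main}(b).
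\end{proof}

\section{Application to insurance pricing}\label{sec:application}

\subsection{Unstructured demand}

As a benchmark, let $\tpi$ have full support on finitely many prices, and let $\cG$ contain all responses on these prices. A randomized target $\bar\pi$ fits our framework as an additional price, at which every response equals its $\bar\pi$-average. The two norms in \eqref{norms} are then the $L^1(\tpi)$-norm and the $L^2(\tpi)$-norm of the kernel. The classical identity $[L^1,L^2]_\theta=L^{2/(2-\theta)}$, see \citet[Theorem~5.1.1]{BL}, gives
\[
\Lambda(\theta)=\big\|\bar\pi/\tpi\big\|_{L^{2/(2-\theta)}(\tpi)}\,.
\]
The threshold \eqref{kappa} is the relative entropy of $\bar\pi$ with respect to $\tpi$, in agreement with \cite{CD}. For a deterministic target among $d\ge2$ equally likely test prices, $\Lambda(\theta)=d^{\theta/2}$. The error exponent is then $\min\{1/2,\,\log(1/\gamma)/\log d\}$, and classical IPS with a truncated horizon attains it.

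\subsection{Regression in the price}

We now impose the regression structure of \cite{GSW} on the responses. Let $\cF$ have a finite real basis $\bff$ whose Gram matrix $G=\int\bff\bff^\top d\tpi$ is invertible. Assume that the constant one is a retention curve of $\cG$, and let $\bar\cA=\{\bar a\}$. Then $\sigma$ and $N$ both equal the $L^2$-norm. The kernel for $\delta_{\bar a}$ of smallest norm is
\[
w^*(a)=\bff(a)^\top G^{-1}\bff(\bar a)\,,\qquad\text{with }\ \chi=\|w^*\|_{L^2}^2=w^*(\bar a)=\Lambda(1)^2\,.
\]
This is their naive kernel divided by the propensity. We consider the case $\gamma^2\chi>1$, in which the root-$n$ rate is out of reach, and set $\theta_0=2\log(1/\gamma)/\log\chi\in(0,1)$.

\begin{proposition}[Optimality of product kernels]\label{prop:regression}
With the best choice of $T$, the worst-case error of $\sum_{t\le T}\gamma^t\,\widehat U_t(w^*)$ is of exact order $n^{-\theta_0/2}$, and no other kernel for $\delta_{\bar a}$ gives a smaller order. We have $\theta^*=\theta_0$ if and only if $w^*/\chi$ lies in the closure of $\cB_1$. In particular, $\theta^*>\theta_0$ as soon as $|w^*(a)|>w^*(\bar a)$ for some admissible price $a$.
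\end{proposition}

\begin{proof}
By Proposition~\ref{prop:product}, the error is $O(\gamma^T+\gamma^T\chi^{T/2}/\sqrt n)$. Conversely, let everybody renew and let $m\equiv1$. For any kernel for $\delta_{\bar a}$, the bias is $\gamma^{T+1}/(1-\gamma)$. The products of the weights form a martingale, so their covariances are non-negative, and the variance is at least $\gamma^{2T}(\chi^T-1)/n$. The best choice has $\chi^T$ of order $n$, which proves the first claim.

Write $k=w^*/\chi$, so that $k(\bar a)=1$ and $\|k\|_{L^2}=\chi^{-1/2}$. Here $E_0=\cF$, and the closure of $\cB_1$ is its closed unit ball. By \eqref{geomean}, $\Lambda(\theta)\le\chi^{\theta/2}$, so $\theta^*\ge\theta_0$. If $\|k\|_{E_0}\le1$, then \eqref{duality}, applied to $\lambda k$ with $\lambda\uparrow1$, gives $\Lambda(\theta)=\chi^{\theta/2}$ and $\theta^*=\theta_0$.

Now let $\theta^*=\theta_0$. By continuity, $\Lambda(\theta_0)=1/\gamma=\chi^{\theta_0/2}$. Multiply the functions in \eqref{dualfamily} by $\chi^{-z/2}$ and by suitable constants of modulus one. We obtain bounded holomorphic functions $f_r:\St\to\cF$ with
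\[
\|f_r(\ii s)\|_{E_0}\le1\,,\qquad\|f_r(1+\ii s)\|_{L^2}\le\chi^{-1/2}\,,\qquad f_r(\theta_0)(\bar a)\to1\quad(r\to\infty)\,.
\]
The functions $h_r(z)=f_r(z)(\bar a)$ have modulus at most one on both edges. The Poisson formula therefore gives $\int(1-\Re h_r(1+\ii s))\,\omega_1(s)\,ds\to0$. Since $\int\phi\,k\,d\tpi=\phi(\bar a)/\chi$ for $\phi\in\cF$,
\[
\|f_r(1+\ii s)-k\|_{L^2}^2\le\frac2\chi\,\big(1-\Re h_r(1+\ii s)\big)\,.
\]
So $f_r\to k$ locally in measure on the right edge. The functions $\log\|f_r-k\|_{L^2}$ are subharmonic and uniformly bounded above. Hence $f_r(\theta)\to k$ for every $\theta\in(0,1)$. All norms on $\cF$ are equivalent, so the three lines theorem gives $\|f_r(\theta)\|_{E_0}\le C^\theta$ for a fixed constant $C$. Letting $r\to\infty$ and then $\theta\downarrow0$ yields $\|k\|_{E_0}\le1$. This in turn implies $|k|\le1$ on $\cA$, which proves the last claim.
\end{proof}

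The gap can be large, as the next example shows.

\begin{example}\normalfont
We use the price adjustments of \cite{GSW}, measured in units of $10\%$. The test prices are uniform on $\{-2,-1,0,1,2\}$, and $\cA=[-3,3]$. Let $\cG$ consist of all non-increasing affine functions $\cA\to[0,1]$, with one mode. We take $\gamma=0.9$ and evaluate a permanent surcharge of $20\%$, that is, $\bar a=2$.

The family $\cG$ is the triangle with vertices $0$, $1$ and $(3-a)/6$. Evaluation at a {\it complex price} $\zeta$ is a generalized price with kernel $w(a)=1+\zeta a/2$, and
\[
\|\delta_\zeta\|_0=\max\big\{1,\,|\zeta-3|/6\big\}\,,\qquad\|\delta_\zeta\|_1^2=1+|\zeta|^2/2\,.
\]
In particular, $\chi=3$. Now let
\[
\zeta(z)=\frac{9\xi}{2-\xi}\,,\qquad\xi=(2/11)^z\,.
\]
On the left edge of $\St$, we have $|\zeta-3|=6$. On the right edge, $|\zeta|\le0.9$. Moreover, $\zeta(\theta_1)=2$ at $\theta_1=\log(11/4)/\log(11/2)>0.593$. By \eqref{geomean},
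\[
\Lambda(\theta_1)\le1.405^{\,\theta_1/2}<1.107<1/\gamma\,.
\]

For a bound in the other direction, take any analytic kernel at $\theta=2/3$ with bound $M$, and write $\ell_z(a)$ for its value on the identity function. The vector $\big(\ell_z(1),\,9^{z-1}2^{-z/2}\ell_z(a)\big)$ has maximum norm at most $M$ on the left edge, because $a=3-6\cdot(3-a)/6$. By Bessel's inequality, it has Euclidean norm at most $M$ on the right edge. By interpolation, its $3$-norm at $z=2/3$ is at most $M$. This gives
\[
\Lambda(2/3)^3\ge1+8/18=13/9>1/\gamma^3\,.
\]
Hence $0.296<\theta^*/2<1/3$. Table~\ref{tab} compares the exponents.

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
Estimator & Error exponent\\
\midrule
Classical IPS, best truncation & $\log(1/\gamma)/\log5\approx0.065$\\
Product kernel, best truncation & $\log(1/\gamma)/\log3\approx0.096$\\
Analytic IPS with the complex prices $\zeta(z)$ & at least $0.296$\\
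Any estimator & less than $1/3$\\
\bottomrule
\end{tabular}
\caption{Worst-case error exponents for the lifetime value of a $20\%$ surcharge under linear demand, with $\gamma=0.9$.}
\label{tab}
\end{table}

Informally, the product kernel spends most of its variance on being unbiased for customers who are price sensitive in many different years. Under the surcharge, almost all of these customers have already left.
\end{example}

\subsection{Smooth and logistic demand}

If $\cF$ is infinite-dimensional and the test prices are continuous, an unbiased kernel need not exist. A one-year inequality still decides whether polynomial rates are possible. For $\alpha\in[0,1]$, consider the condition that, for some constant $C$,
\begin{equation}\label{holder}
|\phi(\bar a)|\le C\,\|\phi\|_{L^2}^\alpha\qquad\text{for all }\phi\in\cB_1\text{ and }\bar a\in\bar\cA\,.
\end{equation}
Let $\bar\alpha$ be the supremum of all $\alpha$ for which it holds.

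\begin{cor}\label{cor:fixed}
We have $\bar\alpha=\sup\{\theta:\Lambda(\theta)<\infty\}$. For every fixed $t\ge2$, the supremum of all $\alpha$ with $\cR_{n,t}=O(n^{-\alpha/2})$ equals $\bar\alpha$. Finally, for every $\gamma\in(0,1)$, we have $\theta^*>0$ if and only if $\bar\alpha>0$.
\end{cor}

\begin{proof}
Exponents $\alpha>1$ are excluded by the trivial perturbation, so let $0<\alpha\le1$. If $\Lambda(\alpha)<\infty$, then $\cR_{n,t}=O(n^{-\alpha/2})$ by Proposition~\ref{prop:upper}. This rate implies \eqref{holder}. To see this, append $t-2$ trivial perturbations to $(\phi,\bar a)$ and use Proposition~\ref{prop:two} with any $\eps\in(0,1]$ such that $\eps\ge N(\phi)$, and with $n=\lceil\eps^{-2}\rceil$.

It remains to show that \eqref{holder} implies $\Lambda(\theta)<\infty$ for $0<\theta<\alpha$. By homogeneity and the inequality of arithmetic and geometric means,
\[
|\phi(\bar a)|\le C\big(2^{-k\alpha}\|\phi\|_{E_0}+2^{k(1-\alpha)}N(\phi)\big)\qquad\text{for all }\phi\in E_0\text{ and }k\ge0\,.
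\]
The Hahn--Banach theorem, applied on the diagonal of $E_0\times E_1$, gives generalized prices $\ell^{(k)}$ with $\|\delta_{\bar a}-\ell^{(k)}\|_0\le C2^{-k\alpha}$ that have kernels with $\sigma(w^{(k)})\le C2^{k(1-\alpha)}$. Set $\ell^{(-1)}=0$ and
\[
\ell_z=\sum_{k\ge0}2^{k(\theta-z)}\big(\ell^{(k)}-\ell^{(k-1)}\big)\,.
\]
The terms are $O(2^{k(\theta-\alpha)})$ in $\|\cdot\|_0$, uniformly on $\St$. On the right edge, their kernels satisfy the same bound in $\sigma$. At $z=\theta$, the series telescopes to $\delta_{\bar a}$. So this is an analytic kernel with a finite bound.

The last claim follows from $\gamma\Lambda(0)<1$ and the convexity of $\log\Lambda$.
\end{proof}

\paragraph{Smooth demand.}
Let $\cA$ be a compact interval on which $\tpi$ has a density bounded away from zero. Suppose that all responses are $q$ times continuously differentiable with $\sum_j|g_j^{(q)}(a)|\le B$, for an integer $q\ge1$. Every $\phi\in\cB_1$ then satisfies $|\phi|\le1$ and $|\phi^{(q)}|\le B$, and the Gagliardo--Nirenberg inequality gives \eqref{holder} with $\alpha=2q/(2q+1)$. Hence every $V_t$ can be estimated at the rate $n^{-q/(2q+1)+o(1)}$, and the lifetime value at a polynomial rate. In comparison, balancing the bias and variance of a product of $t$ smoothing kernels gives $n^{-q/(2q+t)}$. For fixed $t$, the gain has the same origin as that of the sparse grids of \cite{Smolyak}.

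\paragraph{Logistic demand.}
Let $\cG$ consist of the curves $g(a)=1/(1+e^{\beta_0+\beta_1a})$ with $\beta_0\in\R$ and $|\beta_1|\le B$, on a compact interval $\cA$. Both coefficients may depend on the features in any way. Suppose that $\tpi$ has a density bounded away from zero on some subinterval $I$. Every $\phi\in\cB_1$ is holomorphic and bounded by one on the strip $|\Im a|<\pi/(2B)$. The two-constants theorem bounds $|\phi(\bar a)|$ by a positive power of $\sup_I|\phi|$. Together with the previous inequality on $I$, this gives \eqref{holder} for some $\alpha>0$. Thus, the lifetime value can be estimated at a polynomial rate even for a policy that charges, in every year, prices outside the tested range.

\section{Conclusion}

We have determined the minimax exponent of off-policy evaluation over the customer lifecycle for an arbitrary family of price responses and unrestricted features. A single function $\Lambda$, defined by a one-year interpolation problem, gives the rate for the lifetime value, the cost of long horizons and the regret of policy selection. Unbiased one-year kernels correspond to its endpoint $\theta=1$. They give the root-$n$ rate when discounting and lapses outweigh the growth of their variance. Beyond that threshold, analytic kernels attain the optimal exponent, which can be several times larger than that of product kernels.

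Some questions remain. Our lower bound matches the upper bound only up to a factor $n^{o(1)}$, and $\Lambda$ will usually have to be computed numerically. We have also taken the test prices to be independent from year to year. An insurer could correlate them over time, and the best such design is not known.

\end{document}
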